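# Identification of Right-Unique Simple Grammars from Positive Data in Polynomial Time over Unbounded Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Right-unique simple grammars are known to be identifiable in the limit from positive data, with an update time whose exponent grows with the alphabet. We remove the alphabet from the exponent. Our learner is consistent and conservative, makes polynomially many prediction errors, and converges to a right-unique simple grammar. At most $|\Sigma|$ of its intermediate conjectures lie outside the class, and some such conjectures are unavoidable unless P = NP. Its sub-algorithm reconstructs a minimal grammar from any sample whose Parikh vectors affinely span those of the target.

## 1 Introduction

Yokomori [11] gives an algorithm that identifies very simple grammars (VSGs) from positive data. Yoshinaka [12] extends it to *right-unique simple grammars (RSGs)*. His learner is consistent and conservative and has update time $O(|\Sigma|^4\mathcal R^{|\Sigma|+9})$, where $\Sigma$ is the alphabet and $\mathcal R$ is the total length of the data. It enumerates the possible arities of the letters, and the later version [13] is also polynomial only for a fixed alphabet. This restriction is serious, since an RSG has at most $|\Sigma|$ different right sides. For VSGs, Yoshinaka [14] gives further positive and negative results, including an efficient learner that is not consistent.

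We present a consistent and conservative learner for RSGs whose update time is $\mathcal R^{O(1)}$, with an exponent independent of $\Sigma$ (Theorem 10). It makes $O(|\Sigma|^3\ell)$ prediction errors, where $\ell$ is the length of the longest example seen. This is within a factor $O(|\Sigma|)$ of the best possible for such learners. For VSGs we obtain $2|\Sigma|$ errors.

Unlike the learner of [12], ours may conjecture a regular grammar, at most $|\Sigma|$ times, before converging to an RSG. No consistent learner that conjectures only RSGs has polynomial update time unless P = NP. For learners that keep every requirement of [12], we lower the update time to $O(\mathcal R^{|\Sigma|})$.

Shapes and their minimum grammars are taken from [11, 12], and the use of minimal languages goes back to Angluin [1]. Our sub-algorithm uses the structure of basic solutions of Leontief substitution systems (see Veinott [10]) and Saarela's translation of word equations into linear equations over polynomials [7]. Its third stage resembles the prime decomposition of simple grammars [2]. Transformations between equivalent RSGs are studied in [9]. What we need of these ideas is proved below.

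## 2 Preliminaries

The empty string is $\varepsilon$, and $|\alpha|_C$ is the number of occurrences of $C$ in $\alpha$. The *Parikh vector* of $w\in\Sigma^*$ is $(|w|_a)_{a\in\Sigma}$.

**Definition 1.** Consider a context-free grammar whose rules have the form $A\to a\alpha$, with $a$ a letter and $\alpha$ a sequence of nonterminals. It is an *RSG* if $a$ determines $\alpha$, and a *VSG* if $a$ determines both $A$ and $\alpha$. The language of an RSG is called an *RSL*.

**Definition 2** ([3, 12]). A learner receives an enumeration $w_1,w_2,\dots$ of a target language, possibly with repetitions, and outputs a context-free grammar after each string. It *learns* a class if, on every enumeration of every language in the class, its outputs converge to a grammar for that language. It is *consistent* if its $n$-th output generates every string of $R_n=\{w_1,\dots,w_n\}$. It is *conservative* if it keeps its conjecture whenever that conjecture generates the new string.

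Update time alone is a weak measure, because a learner can postpone its work (Pitt [6]). We therefore also count *prediction errors*, that is, strings not generated by the preceding conjecture. A consistent and conservative learner computes a new conjecture exactly at these strings.

A *sample* is a finite nonempty set $R$ of nonempty strings. When $R$ is fixed, $\Sigma$ is the set of letters occurring in it, $\mathcal R$ is its total length and $\ell$ is its maximum length. The letter at a position $j$ is written $a_j$. Expressions such as $i<j$ and $j+1$ refer to a single string, whose first position is called *initial*.

Leftmost derivations in an RSG are unique. The *stack* at $j$ is the sequence of nonterminals that remains when the letters before $j$ have been generated. After the last position the stack is empty.

**Definition 3** (shape). A *shape* is a homomorphism $t:\Sigma^*\to\mathbb Z$ with $t(a)\ge-1$ for each letter $a$. The shape of an RSG is given by $t(a)=|\alpha|-1$ for its rules $A\to a\alpha$. A shape is *consistent with* $R$ if every $w\in R$ satisfies $t(w)=-1$ and $t(x)\ge0$ for all proper prefixes $x$ of $w$.

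In that case each $w\in R$ is the preorder listing of a unique ordered tree in which a node labeled $a$ has $t(a)+1$ children. The listings of subtrees are called *subterms*. The root *occupies the slot* $S$, and the $e$-th child of a node labeled $a$ occupies the slot $A_{a,e}$.

Let $G_t(R)$ be the RSG that has the slots as nonterminals, $S$ as start symbol, and the rule
$$X\to c\,A_{c,1}\cdots A_{c,t(c)+1}$$
whenever a node labeled $c$ occupies $X$ somewhere in $R$. We write $L_t(R)$, or $L_t$, for its language. Every slot derives some string, and $R\subseteq L_t$.

**Lemma 4** ([12]). If $G$ is an RSG with $R\subseteq L(G)$, then its shape $t$, restricted to $\Sigma$, is consistent with $R$, and $L_t\subseteq L(G)$.

*Proof.* The derivation trees of $G$ give the trees above. Send $S$ to the start symbol of $G$, and send $A_{a,e}$ to the $e$-th nonterminal of the right side for $a$. This takes rules of $G_t(R)$ to rules of $G$. ∎

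## 3 A Learning Algorithm for RSGs

Finding a consistent shape is NP-hard (Section 5). We look only for shapes that preserve all linear relations among the letter counts of the sample.

**Definition 5** (tight shape). A *weight* is a homomorphism $\Sigma^*\to\mathbb Q$. Let $W$ be the vector space of weights that are constant on $R$. The *hull* $H(R)$ is the set of strings in $\Sigma^*$ on which every $f\in W$ takes the same value as on $R$. A consistent shape $t$ is *tight* if $L_t\subseteq H(R)$.

Equivalently, $H(R)$ consists of the strings whose Parikh vectors lie in the affine hull of those of $R$. We also define the finite set
$$E(R)=\{xy'z\mid xyz\in R,\ y,y'\ne\varepsilon,\ y'\text{ is a factor of a string of }R\}\setminus H(R).$$

Let $t$ be consistent with $R$. Its *blocks* are the classes of the least equivalence on $\Sigma$ that relates any two letters occupying the same slot. Let $N_t$ be the set of blocks and $[a]$ the block of $a$. Replacing each slot of $G_t(R)$ by the block containing its letters gives a VSG $V_t$ with $L_t\subseteq L(V_t)$. We write its rules as $[a]\to a\beta_a$ and again call its start symbol $S$.

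For $q:N_t\to\mathbb Q$, extended additively to sequences, define a weight by $f_q(a)=q(\beta_a)-q([a])$. By induction on derivations,
$$f_q(y)=-q(\gamma)\quad\text{whenever }\gamma\overset{*}{\Rightarrow}y\in\Sigma^*\text{ in }V_t.\tag{1}$$
Thus $f_q$ is constant on $L(V_t)$. As every block derives a string, $q\mapsto f_q$ is an injective linear map into $W$.

**Lemma 6.** Let $t$ be consistent with $R$.

- (a) If a weight $f$ gives equal values to any two subterms of $R$ occupying the same slot, then $f=f_q$ for some $q$.
- (b) If $|N_t|=\dim W$, then every member of $W$ is some $f_q$, we have $L(V_t)\subseteq H(R)$, and $t$ is tight.
- (c) Otherwise $L_t\cap E(R)\ne\varnothing$, and $t$ is not tight.

*Proof.* (a) Let $-q(X)$ be the common value in the slot $X$. If $c$ occupies $X$, then $q(X)=\sum_e q(A_{c,e})-f(c)$. The right side depends only on $c$, so slots that share a letter have the same value. Hence $q$ is a function on blocks, and $f=f_q$.

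(b) The injective map $q\mapsto f_q$ is onto $W$. Apply (1).

(c) Some $f\in W$ is not of the form $f_q$. By (a), there are subterms $y,y'$ in the same slot with $f(y)\ne f(y')$. Replace $y$ by $y'$ in its string $xyz\in R$. The result lies in $L_t\setminus H(R)$, and hence in $E(R)$. ∎

**Example 7.** Let $R=\{acd,bce\}$, so that $\dim W=4$. The shape $t(a,b,c,d,e)=(1,1,-1,-1,-1)$ has four blocks and is tight. The shape $(0,0,0,-1,-1)$ has three blocks and generates $ace\in E(R)$. The sample $\{bbccc\}$ has one consistent shape and no tight shape.

If no tight shape exists, Lemmas 4 and 6 show that the target meets $E(R)$. The learner can then conjecture $\Sigma^+\setminus E(R)$. This conjecture is sure to be refuted, and any string that refutes it enlarges the hull. If a tight shape exists, we use the following two facts, which are proved in the next section.

**Proposition 8.** One can decide in time $\mathcal R^{O(1)}$ whether $R$ has a tight shape. If it has, one can find in the same time a tight shape $t$ such that no RSL $L$ satisfies $R\subseteq L\subsetneq L_t$.

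**Proposition 9.** Let $R^1\subseteq\dots\subseteq R^m$ be samples with the same hull, and let $t_i$ be tight for $R^i$. If $R^{i+1}\not\subseteq L_{t_i}(R^i)$ for all $i<m$, then $m\le|\Sigma|^2\ell$, where $\ell$ is the maximum length in $R^1$.

> **Algorithm; Learning RSGs by tight shapes**
> **Input** the sample $R=R_n$, the new string $w_n$ and, if $n>1$, the last conjecture $G$;
> **if** $n>1$ and $w_n\in L(G)$ **then** output $G$;
> **elseif** Proposition 8 returns a shape $t$ **then** output $G_t(R)$;
> **else** output a regular grammar for $\Sigma^+\setminus E(R)$;
> **fi**
> **End Algorithm**

*Figure 1: The learning algorithm*

**Theorem 10.** The algorithm in Figure 1 learns the class of RSLs consistently and conservatively, and it converges to an RSG. Its update time is $\mathcal R^{O(1)}$, with absolute constants. Up to any moment it has computed at most $|\Sigma|^3\ell$ RSGs and at most $|\Sigma|$ regular grammars, where $\Sigma$ and $\ell$ refer to the data seen so far.

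*Proof.* The first test makes the algorithm conservative. It is consistent because $R\subseteq L_t$ and $R\cap E(R)=\varnothing$.

There are at most $\mathcal R^4$ candidates for membership in $E(R)$, each of length at most $2\ell$, and membership in $H(R)$ is decided by linear algebra. The prefix tree of $E(R)$ gives a deterministic automaton for $\Sigma^+\setminus E(R)$. With Proposition 8, this proves the time bound.

Divide the samples at which a new conjecture is computed into *phases*, according to their hulls. By Lemma 4 all Parikh vectors lie in a hyperplane of $\mathbb Q^\Sigma$. The affine dimension increases from one phase to the next, so there are at most $|\Sigma|$ phases. A regular conjecture is refuted only by a member of $E(R)$ or by a string with a new letter, so it is the last conjecture of its phase. By Proposition 9, a phase contains at most $|\Sigma|^2\ell$ RSGs.

The bound in Proposition 9 depends only on the first sample of the phase. Hence there is a last conjecture $G$, computed from some sample $R$. By consistency $L(G)$ includes the target $L$. Let $u$ be the shape of an RSG for $L$, so that $L_u(R)\subseteq L\subseteq L(G)$.

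If $G$ came from the last branch, $u$ would not be tight, and $L(G)$ would meet $E(R)$ by Lemma 6. This is impossible. So $G=G_t(R)$, and the minimality in Proposition 8 gives $L(G)=L$. ∎

## 4 An Algorithm for Finding Minimal Tight Grammars

A sample may have exponentially many tight shapes. We first show that all of them come from one VSG, which can be computed directly.

**Definition 11** (grouping). Let $V$ and $V_0$ be VSGs with the same nonterminal set $N$ and start symbol $S$. Suppose that each letter $b$ has the same left side in both, with rules $B\to b\beta_b$ in $V$ and $B\to b\beta^0_b$ in $V_0$. We call $V$ a *grouping* of $V_0$ if there are a homomorphism $\psi:N^*\to N^*$ and sequences $\rho_B\in N^*$ such that, for all these rules,
$$\psi(S)=S,\qquad \psi(B)=B\rho_B,\qquad \psi(\beta_b)=\beta^0_b\rho_B .$$

Stacks $\gamma$ and $\psi(\gamma)$ are either both empty or begin with the same nonterminal. Generating $b$ changes $B\delta$ to $\beta_b\delta$ in $V$, and changes $\psi(B\delta)$ to $\psi(\beta_b\delta)$ in $V_0$. Therefore $L(V)=L(V_0)$, and $\psi$ maps the $V$-stack at each position to the $V_0$-stack there.

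**Theorem 12.** One can decide in time $\mathcal R^{O(1)}$ whether $R$ has a tight shape. If it has, one can construct in the same time a VSG $V_0$ such that

- (a) $V_t$ is a grouping of $V_0$ for every tight shape $t$, and
- (b) the shape of every grouping of $V_0$ is tight.

*Proof.* Suppose first that a tight shape exists. Fix an arbitrary one, $t$, and let $\gamma_t(j)$ be the stack of $V_t$ at position $j$. The shape $t$ is used only in the analysis. The three stages below are deterministic and read only $R$.

*Stage 1. Select one letter from each block.* Let $x^0$ be the sum, over all positions $j$ of $R$, of the Parikh vector of the suffix starting at $j$. Regard weights as vectors, and consider the linear program
$$\text{minimize }\sum_a x_a\quad\text{subject to}\quad x\ge0,\quad f\cdot x=f\cdot x^0\ \text{ for all $f$ in a basis of }W.$$
It is feasible and bounded below, so a basic optimal solution $x$ can be found in polynomial time [8]. Let $T$ be its support. The columns indexed by $T$ are linearly independent, so $|T|\le\dim W=|N_t|$.

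Take $q$ to be the indicator function of a block $C$. By (1), the equation for $f_q$ reads
$$\sum_{a\in C}x_a=n_C+\sum_a x_a|\beta_a|_C,\qquad\text{where } n_C=\sum_j|\gamma_t(j)|_C\ge1.$$
Hence $T$ meets every block, and so it contains exactly one letter $\tau_C$ of each block $C$. The same equation shows that $x_{\tau_C}>x_{\tau_B}$ whenever $C$ occurs in $\beta_{\tau_B}$. Thus the recursion
$$\zeta_t(B)=\tau_B\,\zeta_t(\beta_{\tau_B})$$
is well founded and defines a homomorphism $\zeta_t:N_t^*\to T^*$. Induction on this recursion gives $\alpha\overset{*}{\Rightarrow}\zeta_t(\alpha)$ and the following property.

> (2) Every occurrence of $\tau_C$ in a string $\zeta_t(\alpha)$ begins an occurrence of $\zeta_t(C)$ within that string.

By Lemma 6 every $f\in W$ is some $f_q$, and $q(C)=-f(\zeta_t(C))$ by (1). This gives a second property.

> (3) A weight in $W$ that vanishes on $T$ is zero.

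Put $z(j)=\zeta_t(\gamma_t(j))$. Both $z(j)$ and the suffix at $j$ are derived from $\gamma_t(j)$, so every $f\in W$ gives them the same value. The sum of the Parikh vectors of all the $z(j)$ therefore satisfies the equations of the program. It is supported in $T$, so it equals $x$ by linear independence. By optimality,
$$\sum_j|z(j)|=\sum_a x_a\le\sum_a x^0_a\le\mathcal R^2.\tag{4}$$

*Stage 2. Compute the strings $z(j)$.* By (3) and $|T|=\dim W$, there is exactly one $g\in W$ that equals $1$ on every letter of $T$. Its value on the suffix at $j$ is $|z(j)|$, so these lengths can be computed.

Identify the letters of $T$ with $1,\dots,|T|$. Encode a string $y=y_m\cdots y_1\in T^*$ by the polynomial $P(y)=\sum_e y_e\theta^e$. Then $P(yy')=\theta^{|y'|}P(y)+P(y')$. If $a_j=b\in B$, then $z(j)=\zeta_t(B)y$ and $z(j+1)=\zeta_t(\beta_b)y$ for some $y$. Hence
$$P(z(j))-P(z(j+1))=\theta^{|z(j)|}Y_b,\qquad\text{where } Y_b=\frac{P(\zeta_t(B))-P(\zeta_t(\beta_b))}{\theta^{|\zeta_t(B)|}}.\tag{5}$$
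Summing (5) along any string of $R$ gives $P(\zeta_t(S))$. So $(Y_b)_{b\in\Sigma}$ solves the following linear system over $\mathbb Q(\theta)$, whose coefficients are known:

- $Y_b=b$ for every $b\in T$;
- the sum of $\theta^{|z(j)|}Y_{a_j}$ over the positions $j$ of $w$ is the same for all $w\in R$.

The solution is unique. Otherwise the homogeneous system would have a nonzero solution. Clear its denominators, divide by the largest common power of $\theta-1$, and set $\theta=1$. The result is a nonzero weight in $W$ that vanishes on $T$, contrary to (3).

By (4) the coefficients are integer polynomials of degree at most $\mathcal R^2$, with coefficients of absolute value at most $\mathcal R$. The system can therefore be solved in polynomial time, for example by fraction-free elimination. Summing (5) from $j$ to the end of the string then gives $z(j)$.

In particular, the strings $z(j)$ do not depend on $t$. The first letter of $z(j)$ is $\tau_{[a_j]}$, so the blocks are now known and do not depend on $t$ either. Let $N$ be the set of blocks. The start symbol $S$ is the block containing the initial letters.

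*Stage 3. Construct $V_0$.* For $\kappa:N\to\{1,2,\dots\}$, put $\lambda(i)=|z(i)|-\kappa([a_i])$. Consider the following conditions at each position $i$.

- (H1) If $i$ is initial, then $\lambda(i)=0$.
- (H2) The strings $z(i)$ and $z(i+1)$ have a common suffix of length $\lambda(i)$.
- (H3) If a suffix $y$ of $z(i+1)$ begins with $\tau_C$ and $|y|>\lambda(i)$, then $|y|-\kappa(C)\ge\lambda(i)$.

The function $\kappa_t(C)=|\zeta_t(C)|$ satisfies all three. For (H3), apply (2) to $\zeta_t(\beta_{a_i})$.

Start with $\kappa\equiv1$. While a condition fails at some $i$, increase $\kappa([a_i])$ by one. This preserves $\kappa\le\kappa_t$: if $\kappa\le\kappa_t$ and the two agree on $[a_i]$, then the conditions at $i$ hold for $\kappa$ because they hold for $\kappa_t$. By (4), the loop ends within $\mathcal R^2$ rounds.

Let $\zeta(C)$ be the prefix of length $\kappa(C)$ of any $z(j)$ with $a_j\in C$. It is a prefix of $\zeta_t(C)$, so the choice of $j$ does not matter. The strings $\zeta(C)$ have distinct first letters, so $\zeta$ extends to an injective homomorphism. By (2), every $\zeta_t(\alpha)$ can be cut from left to right into strings $\zeta(C)$. Thus $\zeta_t=\zeta\circ\psi$ for a homomorphism $\psi$ with $\psi(B)=B\rho_B$. Condition (H1) gives $\psi(S)=S$.

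For each letter $b$, with block $B$, choose an occurrence $i$. By (H2) we can write $z(i)=\zeta(B)y$ and $z(i+1)=y'y$. By (H3), no piece of the cutting of $z(i+1)$ crosses the end of $y'$. So $y'=\zeta(\beta_b^0)$ for a sequence $\beta^0_b$ that we can compute. Let $V_0$ have the rules $B\to b\beta_b^0$.

If $\gamma_t(i)=B\delta$, then $y=\zeta(\rho_B\psi(\delta))$, and
$$\zeta(\psi(\beta_b)\psi(\delta))=z(i+1)=\zeta(\beta^0_b\rho_B\psi(\delta)).$$
Hence $\psi(\beta_b)=\beta_b^0\rho_B$. As $t$ was arbitrary, this proves (a).

Every grouping of $V_0$ generates $L(V_0)=L(V_t)$, which lies between $R$ and $H(R)$ by Lemma 6. Lemma 4 now gives (b).

On an arbitrary sample, run the three stages under their polynomial time bound. Then test whether the shape of $V_0$ is consistent and tight, using Lemma 6. If a tight shape exists, the stages finish and the test succeeds, since $V_0$ is a grouping of itself. So any failure shows that there is no tight shape. ∎

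Although all the grammars $V_t$ for tight $t$ are equivalent, the languages $L_t$ may differ. It remains to choose a minimal one. The next lemma lets us do so without the inclusion algorithm of [12].

For a position $j$ of a string in $L_t$, let $\Lambda_t(j)$ be the set of letters that occupy the slot of $j$ somewhere in $R$. These are exactly the letters that can follow the prefix before $j$ in strings of $L_t$.

**Lemma 13.** Let $t$ and $u$ be consistent with $R$, and suppose $L_u\subsetneq L_t$. Then $\Lambda_u(j)\subseteq\Lambda_t(j)$ at all positions of $R$, and the inclusion is proper at some non-initial position of $R$.

*Proof.* By the description in terms of prefixes, the inclusion holds at all positions of all strings of $L_u$. At initial positions it is an equality.

Let $n_t(X)$ be the number of rules of $G_t(R)$ for the slot $X$, and define $n_u$ likewise. Consider the weight
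$$f(a)=\sum_{e=1}^{t(a)+1} n_t(A_{a,e})-\sum_{e=1}^{u(a)+1} n_u(A_{a,e}).$$
Under either shape, every non-initial position is a child of exactly one node. Hence
$$f(w)=\sum_j\bigl(|\Lambda_t(j)|-|\Lambda_u(j)|\bigr)\ge0\qquad\text{for all }w\in L_u.$$

Suppose that $f$ vanishes on $R$. Then two subterms of $R$ in the same slot of $u$ have equal weight, since otherwise replacing one by the other would give a string of $L_u$ with negative weight. By Lemma 6(a), $f$ vanishes on $L_u$.

Take $w\in L_t\setminus L_u$, and let $x$ be its longest prefix that is a prefix of some $w'\in L_u$. Since $L_t$ is prefix-free, $x$ is a proper prefix of both strings. At the position of $w'$ after $x$, the next letter of $w$ belongs to $\Lambda_t\setminus\Lambda_u$. So $f(w')>0$, a contradiction. ∎

From now on $\gamma(j)$ is the stack of $V_0$ at $j$, and $h(j)=|\gamma(j)|$.

**Definition 14.** A position $i$ *sees* $j>i$ if $h(l)>h(j)$ for all $i<l<j$. It sees $j$ at *depth* $h(i)-h(j)$, which may be zero or negative.

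- $F(b,d)$ is the set of letters at positions of $R$ seen at depth $d$ from occurrences of $b$.
- $Z(B)$ is the longest common prefix of the stacks $\gamma(j)$ in $R$ that begin with $B$.

Given $k:N\to\{1,2,\dots\}$, put $\operatorname{low}(i)=h(i)-k([a_i])$. We say that $i$ *covers* $j$ if $i$ sees $j$ and $h(j)>\operatorname{low}(i)$. For non-initial $j$, let $p(j)$ be the last position that covers $j$.

The position $p(j)$ exists, because the last $i<j$ with $h(i)\le h(j)$ covers $j$. A derivation step rewrites only the first symbol of the stack, and the stack is empty at the end. This gives the following description.

> (6) The positions seen by $i$ have as their stacks the nonempty suffixes of $\gamma(i+1)$, one position for each suffix, in order of decreasing length.

We use two conditions on $k$.

- (K1) $k(B)\le|Z(B)|$ for every $B$.
- (K2) If $i$ sees $j$ at depth at most $0$, then $\operatorname{low}(j)\ge\operatorname{low}(i)$.

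**Lemma 15.** Let $V$ be a grouping of $V_0$ by $\psi$, let $t$ be its shape, and put $k(B)=|\psi(B)|$. The following hold for $R$, and also for any larger sample included in $L(V_0)$.

- (a) The function $k$ satisfies (K1) and (K2).
- (b) For each slot $A_{b,e}$ there is an integer $d$, independent of the sample, such that the $e$-th child of every occurrence of $b$ is the position it sees at depth $d$. Thus the letters in this slot form $F(b,d)$.
- (c) The parent of a non-initial position $j$ under $t$ is $p(j)$.

*Proof.* Extend $k$ additively. If the $V$-stack at $i$ is $B\delta$, then $\gamma(i)=\psi(B)\psi(\delta)$. This gives (K1), as well as $h(i)=k(B\delta)$ and $\operatorname{low}(i)=k(\delta)$.

Suppose that $i$ sees $j$ at depth at most $0$. All heights from $i$ to $j$ exceed $k(\delta)$, so the $V$-stack never shrinks to $\delta$ there. Hence $\delta$ is a proper suffix of the $V$-stack at $j$, which gives (K2).

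Let $B\to bC_1\cdots C_r$ be the rule of $V$ used at $i$, and let $j$ be the $e$-th child of $i$. The $V$-stack at $j$ is $C_e\cdots C_r\delta$. It is a proper suffix of the $V$-stack at each $l$ with $i<l<j$. For those $l$ we get $h(l)>h(j)$ and $\operatorname{low}(l)\ge h(j)$. So $i$ sees $j$ at depth $d=k(B)-k(C_e\cdots C_r)$, and no position between them covers $j$. Finally, $i$ covers $j$ because $h(j)>k(\delta)$. ∎

**Lemma 16.** Given $V_0$ and sets $Q(j)\subseteq\Sigma$ for the non-initial positions of $R$, one can find in polynomial time a tight shape $t$ with $\Lambda_t(j)\subseteq Q(j)$ for all these positions, or report that none exists.

*Proof.* Call $k$ a *solution* if it satisfies (K1), (K2) and

- (K3) $F\bigl(a_{p(j)},\,h(p(j))-h(j)\bigr)\subseteq Q(j)$ for every non-initial $j$.

By Theorem 12 and Lemma 15, a shape of the required kind gives a solution. We compute the greatest solution and show that it comes from a grouping.

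*The greatest solution.* Start with $k(B)=|Z(B)|$ and repeat the following steps. If (K2) fails for $i,j$, decrease $k([a_j])$ by one. If (K3) fails for $j$, decrease $k([a_{p(j)}])$ by one.

Every solution $k^*$ remains at most $k$. To see this, suppose that $k^*\le k$ and that the two agree on the block about to be decreased. In the first case,
$$\operatorname{low}^*(j)=\operatorname{low}(j)<\operatorname{low}(i)\le\operatorname{low}^*(i).$$
In the second case, $p(j)$ still covers $j$ under $k^*$, and no later position does. In both cases $k^*$ violates the same condition.

If a value reaches zero, there is therefore no solution. Otherwise we obtain the greatest solution $k$ within $|\Sigma|\ell$ rounds, since no stack is longer than $\ell$.

*A closure property of $k$.* Writing $Z(B)=D_0D_1\cdots$, where $D_0=B$, define
$$k^+(B)=\max_{0\le d<k(B)}\bigl(d+k(D_d)\bigr)\ \ge k(B).$$
Let $a_i\in B$. By (6), for each $1\le d<k(B)$ the position $i$ covers one position at depth $d$. Its stack is $\gamma(i)$ with the first $d$ symbols removed, and so it begins with $D_d$. Hence
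$$\operatorname{low}^+(i)=\min\{\operatorname{low}(j)\mid j=i\text{, or $i$ covers $j$ at positive depth under }k\}.\tag{7}$$
By (K2), the words "at positive depth" can be omitted. We check that $k^+$ is a solution.

For (K1), the stack at depth $d$ begins with $Z(D_d)$. So every stack beginning with $B$ begins with $D_0\cdots D_{d-1}Z(D_d)$. Hence $d+k(D_d)\le|Z(B)|$.

For (K2), let $i$ see $j$ at depth at most $0$. Then $i$ covers $j$. If $j$ covers $l$ at positive depth, then $i$ sees $l$ and $h(l)>\operatorname{low}(j)\ge\operatorname{low}(i)$, so $i$ covers $l$ too. By (7), $\operatorname{low}^+(i)\le\operatorname{low}^+(j)$.

For (K3), suppose that $i$ covers $l$ under $k^+$ but not under $k$. By (7), under $k$ the position $i$ covers some $j$ with
$$\operatorname{low}(j)<h(l)\le\operatorname{low}(i)<h(j).$$
Since $i$ sees both positions, $i<j<l$ and $j$ sees $l$. Thus the later position $j$ already covers $l$ under $k$. It follows that $k$ and $k^+$ have the same function $p$.

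Since $k$ is the greatest solution, $k^+=k$. In other words,
$$\operatorname{low}(j)\ge\operatorname{low}(i)\quad\text{whenever $i$ covers $j$}.\tag{8}$$

*The grouping.* Let $\psi(B)=B\rho_B$ be the prefix of $Z(B)$ of length $k(B)$. Since $Z(S)=S$, we have $\psi(S)=S$. For an occurrence $i$ of a letter $b\in B$, write
$$\gamma(i)=B\rho_B\delta,\qquad\gamma(i+1)=\beta_b^0\rho_B\delta,\qquad|\delta|=\operatorname{low}(i).$$
By (6), each suffix of $\gamma(i+1)$ longer than $\delta$ is the stack of a position $j$ covered by $i$. It begins with $\psi([a_j])$, and by (8) deleting this prefix leaves at least $|\delta|$ symbols. Cutting from left to right therefore gives a sequence $\beta_b$ with $\psi(\beta_b)=\beta^0_b\rho_B$.

The rules $B\to b\beta_b$ form a grouping of $V_0$. Its shape $t$ is tight by Theorem 12. By Lemma 15, condition (K3) says that $\Lambda_t(j)\subseteq Q(j)$. ∎

> **Algorithm; Finding a minimal tight grammar**
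> **Input** a sample $R$;
> — *Stages 1–3* —
> compute $V_0$ by Theorem 12;
> **if** there is no tight shape **then** report this and **halt**; **fi**
> — *Stage 4* —
> let $Q(j):=\Sigma$ for every non-initial position $j$;
> **for** each such $j$ and each $c\in\Sigma$ **do**
> &emsp;delete $c$ from $Q(j)$;
> &emsp;**if** Lemma 16 finds no shape **then** put $c$ back; **fi**
> **od**
> output the shape found by Lemma 16 for the final $Q$;
> **End Algorithm**

*Figure 2: The sub-algorithm*

*Proof of Proposition 8.* The algorithm in Figure 2 runs in time $\mathcal R^{O(1)}$, since $|\Sigma|,\ell\le\mathcal R$. Let $t$ be its output, and suppose that $R\subseteq L\subsetneq L_t$ for an RSL $L$. By Lemma 4, $L_u\subsetneq L_t$ for some consistent shape $u$, which is then tight.

By Lemma 13, $\Lambda_u(j)\subseteq Q(j)$ for all non-initial $j$, and some $Q(j)$ contains a letter $c\notin\Lambda_u(j)$. When the deletion of this $c$ was tried, all the sets included their final values. So $u$ met the requirements after the deletion, and $c$ was not put back. This is a contradiction. ∎

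*Proof of Proposition 9.* Construct $V_0$ from $R^1$. Each $t_i$ is tight for $R^1$, because $L_{t_i}(R^1)\subseteq L_{t_i}(R^i)$. Its blocks for $R^1$ refine its blocks for $R^i$, and both partitions have $\dim W$ members. So they coincide, and $V_{t_i}$ is the same for both samples. By Theorem 12,
$$R^i\subseteq L(V_{t_i})=L(V_0)\qquad\text{for all }i.\tag{9}$$
Thus every $t_i$ is consistent with all the samples, and Lemma 15 applies to each of them.

By hypothesis, $G_{t_i}(R^{i+1})$ has a rule that $G_{t_i}(R^i)$ lacks. So between $R^i$ and $R^{i+1}$ either the set of initial letters grows, or a set $F(b,d)$ as in Lemma 15(b) grows. In the latter case every occurrence of $b$ sees a position at depth $d$.

A fixed occurrence of $b$ in $R^1$ sees fewer than $\ell$ positions. Hence at most $1+|\Sigma|(\ell-1)\le|\Sigma|\ell$ sets are involved. Each is nonempty for $R^1$ and grows at most $|\Sigma|-1$ times. Therefore $m\le1+|\Sigma|\ell(|\Sigma|-1)\le|\Sigma|^2\ell$. ∎

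For VSGs the last stage is unnecessary, and the number of errors does not depend on the lengths of the examples.

**Corollary 17.** VSGs are learnable consistently and conservatively, with update time $\mathcal R^{O(1)}$ and at most $2|\Sigma|$ prediction errors. At most $|\Sigma|$ conjectures are not VSGs, and the final one is a VSG.

*Proof.* In Figure 1, output $V_0$ in place of $G_t(R)$. By the argument for (9), a later sample of the same phase that has a tight shape is included in $L(V_0)$. So each phase has at most one VSG and one regular conjecture.

Let $L$ be generated by a VSG of shape $u$. Letters in a block of $u$ have the same left side in that grammar, so $L(V_u)\subseteq L$. As in Theorem 10, the last conjecture is some $V_0$ with $L\subseteq L(V_0)\subseteq H(R)$. Then $u$ is tight, and $L(V_0)=L(V_u)\subseteq L$. ∎

## 5 Further Discussions

We first show that the regular conjectures cannot be eliminated. Negative results on learning VSGs appear in [14], and we claim no priority for the NP-hardness below. By the sparsification lemma [4], the exponential time hypothesis (ETH) implies that 3-SAT with $n$ variables and $m$ clauses cannot be solved in time $2^{o(n+m)}$.

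**Theorem 18.** A consistent learner of RSLs that outputs only RSGs cannot have update time $\mathcal R^{O(1)}$ unless P = NP. Under ETH it cannot have update time $2^{o(|\Sigma|)}\mathcal R^{O(1)}$.

*Proof.* Given a 3-CNF formula, take as letters the literals, a letter $c$, and a letter $g_K$ for each clause $K$. Let $R$ consist of

- the string $c$;
- the strings $x\bar xcc$ and $\bar xxcc$ for each variable $x$;
- the string $g_K\bar y_1\bar y_2\bar y_3ccc$ for each clause $K=y_1\vee y_2\vee y_3$.

A shape $t$ is consistent with $R$ exactly when $t(c)=-1$, $\{t(x),t(\bar x)\}=\{0,1\}$ for each variable, and $t(g_K)=2-t(\bar y_1\bar y_2\bar y_3)\ge0$ for each clause. So some RSL includes $R$ if and only if the formula is satisfiable.

To decide satisfiability, feed $R$ to the learner under its time bound and check whether the output is an RSG that generates all of $R$. Here $|\Sigma|=2n+m+1$ and $\mathcal R=O(n+m)$. ∎

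Our methods also give learners that conjecture only RSGs. We use Luo's theorem [5, Theorem 1.1]: an integer linear program with $n$ variables and bit length $s$ can be solved deterministically in time $2^{O(n)}s^{O(1)}$. No other result of this paper depends on it.

**Theorem 19.** RSLs are learnable with RSG conjectures only, in each of the following ways.

- (a) Conservatively, with update time $\mathcal R^{O(1)}$ and at most $|\Sigma|^3\ell$ changes of conjecture.
- (b) Consistently, with update time $2^{O(|\Sigma|)}\mathcal R^{O(1)}$ and at most $|\Sigma|$ violations of conservatism.
- (c) Consistently and conservatively, with $O(\mathcal R^{|\Sigma|})$ steps per update.

*Proof.* (a) Simulate Figure 1, but output its most recent RSG, starting from an RSG without rules. A change is caused either by a string that refutes this RSG directly, or by a string outside the current hull. The hull includes the language of the RSG, so the learner is conservative.

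(b) Simulate Figure 1 and copy its RSG conjectures. While it holds a regular conjecture, keep the previous output if that is still consistent, and otherwise output $G_u(R_n)$ for any consistent shape $u$. These shapes are the integer solutions of $O(\mathcal R)$ linear constraints in $|\Sigma|$ variables, so Luo's theorem applies. Conservatism can fail only when the simulation abandons a regular conjecture.

(c) At each prediction error, output $G_t(R_n)$ for a consistent shape $t$ that minimizes $\sum_j|\Lambda_t(j)|$. We have $-1\le t(a)\le\ell-2$ for every letter, and $t(a)=-1$ for a letter that ends a string. So there are at most $\ell^{|\Sigma|-1}$ candidates. Each is checked and evaluated in $O(\mathcal R)$ steps by parsing and radix sorting.

By Lemmas 4 and 13, the output is minimal among the RSLs that include the sample. Once all letters have appeared, only finitely many grammars $G_t(R_n)$ are possible, and a refuted one never returns. The last one includes the target, and so equals it by minimality. ∎

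By Theorem 18, the exponent $O(|\Sigma|)$ in (b) is optimal under ETH. In (c) one may try Proposition 8 first. The update time is then $\mathcal R^{O(1)}$ as soon as the hull of the data includes the target.

The factor $\ell$ in Theorem 10 is necessary, even for a fixed target and whatever conjectures are allowed.

**Proposition 20.** For each $p\ge1$ there is an RSL $L$ over $2p+2$ letters with the following property. For every $\ell\ge3$, every learner of RSLs can be forced to change its conjecture $p^2(\ell-2)$ times by strings of $L$ of length $\ell$.

*Proof.* Let $L=\{b_1,\dots,b_p\}\{c_0,\dots,c_p\}^*e$ and $m=\ell-2$. For sets $X_{i,j}$ with $c_0\in X_{i,j}\subseteq\{c_0,\dots,c_p\}$, the language $\bigcup_i b_iX_{i,1}\cdots X_{i,m}e$ is an RSL included in $L$. Adding one letter to one set at a time gives a strictly increasing chain of $p^2m+1$ such languages. Enumerate each in turn until the learner conjectures it, which must happen, and finally enumerate $L$. ∎

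Two questions remain. One is whether the optimal number of prediction errors is of order $|\Sigma|^2\ell$, $|\Sigma|^3\ell$, or in between. The other is whether a learner that is consistent, conservative and restricted to RSG conjectures can have update time $f(|\Sigma|)\mathcal R^{O(1)}$ for some function $f$.
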